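# Minimax Optimal PCA with Unknown, Signal-Dependent Missingness by Alternating Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many data sets each sample reveals only a few of its coordinates, and which ones it reveals depends on the sample itself. We study the estimation of the principal subspace from such data. Spectral methods need uniform sampling, and even then their error does not vanish with the noise. Refinement methods for heterogeneous missingness remove this floor, but their subspace guarantees cover only noiseless data. We give a polynomial-time estimator that attains the minimax rate at every noise level, with no logarithmic loss in the rate. For constant rank it needs only a *bounded* expected number of entries per sample. The observation probabilities are unknown and may depend arbitrarily on the signal, within a bounded ratio. The noise may be heteroskedastic and needs only two moments. The method builds on the task subset selection scheme that Thekumparampil, Jain, Netrapalli and Oh introduced for linear meta-learning.

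## 1 Introduction

A typical user of a recommender system rates a handful of items, and tends to rate the items that she likes. Her preferences cannot be estimated accurately from so few ratings, and neither can her propensity to rate each item. There are many users, however, so one can still hope to learn the low-dimensional subspace that contains their preferences.

We consider $n$ samples in $\mathbb R^d$. Each is a signal from an $r$-dimensional subspace plus noise of variance at most $\sigma^2$. Each entry is revealed with an unknown probability of order $p$. Let $\lambda$ be a lower bound on the nonzero signal eigenvalues, and put
$$\rho=\frac{\sigma^2}{p\lambda},\qquad \mathcal R=\frac{dr}{n}(\rho+\rho^2).$$
Even under uniform sampling, the squared subspace error is at least of order $\min(1,\mathcal R)$. Our question is whether an efficient method achieves $\mathcal R$ when the missingness is heterogeneous and the number of entries per sample, $pd$, stays bounded.

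Earlier work leaves this open. Under uniform sampling, spectral methods [CLCPC21, YCF24] incur an extra term of order $1/(np)$. It dominates whenever the noise per entry is much smaller than the signal per entry. Zhu, Wang and Samworth [ZWS22] drew attention to this floor and to the harm caused by heterogeneous missingness. They proposed primePCA to address both, and proved its convergence in the noiseless case. If the missingness depends on the signal, pairwise moments are biased, so even the usual spectral initialization fails (Remark 2).

**Table 1.** Squared subspace error for $pd\ge1$. Rank, incoherence, condition number, kurtosis and $K$ are treated as constants.

| Method | Observation probabilities | Guarantee |
|---|---|---|
| HeteroPCA [YCF24] | all equal to $p$ | $\widetilde O(\mathcal R+1/(np))$ |
| primePCA [ZWS22] | heterogeneous | local convergence for $\sigma=0$ |
| Semi-random completion [CG18, KLLST24] | at least $p$, with $pd\ge\mathrm{polylog}(n)$ | no noisy bound that vanishes with $n$ |
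| **Theorem 1** | in $[p,Kp]$, signal-dependent, $pd\ge$ const. | $O(\mathcal R)+e^{-\Omega(np)}$ |
| Lower bound (Theorem 4) | all equal to $p$ | $\Omega(\min(1,\mathcal R)+(1-p)^n)$ |

**Contributions.** We answer the question affirmatively. We view each sample as a regression task whose examples are its observed coordinates. From Thekumparampil, Jain, Netrapalli and Oh [TJNO21] we take the following scheme: split each task in two, and use only the tasks whose local Gram matrix at the current iterate is well conditioned. This avoids a union bound over tasks, so the tasks can stay small.

Their analysis relies on an isotropic Gaussian design, and with noise it still needs logarithmically many examples per task. In our problem each task has its own unknown design distribution, which is correlated with its parameter. Two further steps handle this.

First, we take the residual from one half of a task and the fitted score from the other. The resulting update has mean zero at the true subspace for *every* observation pattern. Second, we initialize by greedily building a kernel that predicts missing entries from observed ones. Neither step estimates an observation probability.

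**Notations.** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. For $A\subseteq[d]$, $P_A$ is the coordinate projector, $y_A=P_Ay$ and $\Theta_A=P_A\Theta P_A$. The map $\mathrm{off}(\cdot)$ sets the diagonal to zero. The letters $C,c$ denote positive absolute constants.

### 1.1 Related work

**PCA with missing data.** Moment estimators under uniform sampling are analyzed in [Lou14, CLCPC21, ZCW22, YCF24]. They can work with two entries per sample [CLV23], but they keep a sampling error when $\sigma=0$. The closest work to ours is [ZWS22]. Its algorithm also screens samples by a smallest singular value, and it did so before [TJNO21]. Local Gram matrices are thresholded in [GLZ17] as well, for noiseless completion on random regular graphs.

**Informative missingness.** Ma and Chen [MC19] estimate the observation probabilities under a nuclear norm assumption. Agarwal et al. [ADSS23] use large fully observed blocks. Both need the number of entries per sample to grow. The consistency results of [SBJ20, LR23] concern a fixed number of coordinates. Semi-random completion [CG18, KLLST24] needs no upper bound on the probabilities, but it targets the whole matrix, which cannot be estimated consistently in our regime. In meta-learning, the bias caused by non-isotropic designs is removed in [ZTAM24] using $\Omega(d)$ examples per task.

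**Borrowed tools.** Updates of the form "residual times score" appear in GROUSE [BNR10]. Using some measurements as instruments for others is classical [Mad64, AK95]. Our initialization minimizes a version of the objective of [AEP08] by a greedy method in the spirit of [SGS11]. The step sizes follow [Sti19].

## 2 Problem formulation

We observe $n$ independent copies of $(\Omega,y_\Omega)$, where $\Omega\subseteq[d]$ and $y=x+\varepsilon$.

**Assumption 1 (signal).** The matrix $\Sigma=\mathbb E[xx^\top]$ has rank $r$, and its nonzero eigenvalues lie in $[\lambda,\kappa\lambda]$. The projector $P^*=U^*U^{*\top}$ onto its range satisfies $P^*_{jj}\le\nu:=\mu r/d$ for all $j$. For every vector $a$, $\mathbb E\langle a,x\rangle^4\le\beta(\mathbb E\langle a,x\rangle^2)^2$.

**Assumption 2 (missingness and noise).** There is an unobserved random vector $\pi\in[0,1]^d$ with $p\le\pi_j\le Kp$, whose joint law with $x$ is arbitrary. Given $(x,\pi)$, the $2d$ variables $\mathbf 1\{j\in\Omega\}$ and $\varepsilon_j$ are independent. Coordinate $j$ lies in $\Omega$ with probability $\pi_j$, and $\varepsilon_j$ has mean zero and variance at most $\sigma^2$.

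For example, $\pi_j$ may be any function of $x_j$ with values in the allowed range. The noise variances may differ across samples and coordinates.

The estimator is given $r$ and the bounds $p,K,\mu,\kappa,\beta,\lambda,\sigma$. It returns $\widehat U\in\mathbb R^{d\times r}$ with orthonormal columns, and its loss is
$$\mathcal L(\widehat U)=\|(I-P^*)\widehat U\|_F^2\le r .$$
We use the abbreviations
$$m=pd,\qquad n_0=\Big(\frac1p+d\rho\Big)(1+\rho),\qquad \delta=\frac1{16K\sqrt\kappa},\qquad S=r\kappa\lambda .$$
Note that $\mathbb E\|x\|^2\le S$. We treat eigendecompositions and explicit semidefinite programs as exact polynomial-time steps.

## 3 Main results

***Minimax rate.*** Our estimator runs Algorithm 2 on half of the samples, and then Algorithm 1 on the other half.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let Assumptions 1 and 2 hold, let $\Gamma=(2\beta K\kappa\mu r)^C$, and suppose that*
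$$pd\ge C(K\kappa)^6\mu r^4,\qquad n\ge\Gamma\, n_0\log(2d).$$
*Then the estimator runs in polynomial time, and*
$$\mathbb E\,\mathcal L(\widehat U)\le CK\,\frac{dr}{n}\left(\frac{\sigma^2}{p\lambda}+\frac{\sigma^4}{p^2\lambda^2}\right)+e^{-np/\Gamma}.$$

**Remark 1.** The condition on $pd$ involves none of $n$, $d$ and $\sigma$ on its right-hand side. A fixed number of entries per sample therefore gives consistency at any noise level, although no individual signal is estimated consistently. The leading term is free of $\mu$, $\kappa$ and $\beta$.

**Remark 2.** Pairwise moments are misleading in this model. Let $x=v\sqrt{\lambda/d}\,(1,\dots,1)^\top$, where $v^2$ is $0$ or $2$ with equal probability. Let $\pi_j=2p$ if $j>d/2$ and $v\ne0$, and let $\pi_j=p$ otherwise. For $j\ne l$, the mean of $y_jy_l$ given $j,l\in\Omega$ is $\lambda/d$ times $1$, $4/3$ or $8/5$, according as zero, one or two of the indices exceed $d/2$. The leading eigenvector of this matrix stays a constant angle away from the truth.

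**Remark 3.** Some coordinates may be far more popular than others. Suppose that $\pi_j\in[p_j,Kp_j]$ for unknown numbers $p_j\ge p$. On a third of the samples, the empirical frequencies $\hat\pi_j$ are all within a factor $2$ of $\mathbb E\pi_j$, except with probability $2de^{-cnp}$. In the other samples, keep each observed entry $j$ with probability $\min(1,p/\hat\pi_j)$. The new probabilities lie in $[p/(2K),2Kp]$, and Theorem 1 applies with these bounds.

***The two stages.*** Theorem 1 combines a local guarantee with a global one.

**Theorem 2 (refinement).** *Let Assumptions 1 and 2 hold with $pd\ge96\mu r\log(8r)$. Fix a symmetric $\widehat\Sigma$ with $\|\widehat\Sigma-\Sigma\|\le\delta\lambda/4$. Algorithm 1, run on $2N$ samples, satisfies*
$$\mathbb E\,\mathcal L(\widehat U)\le CK\frac{dr}{N}(\rho+\rho^2)+r\exp\Big(-\frac{Np}{C\beta Kr(1+\rho)}\Big).$$

**Theorem 3 (initialization).** *Let Assumptions 1 and 2 hold with $pd\ge C(K\kappa)^6\mu r^4$, and let $\Gamma_1=(2\beta K\kappa\mu r)^C$. Algorithm 2, run on $n$ samples, returns $\widehat\Sigma$ with $\|\widehat\Sigma-\Sigma\|\le\delta\lambda/4$, except with probability $4d^2\exp(-n/(\Gamma_1n_0))$.*

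***Lower bound.*** A bound with this dependence on $\rho$ is due to [CLCPC21]. We include a short proof for our loss and parameter class.

**Theorem 4.** *Let $d\ge2r$, $\mu,\kappa\ge2$ and $\beta\ge3$. For every estimator there is a Gaussian model satisfying Assumptions 1 and 2, with all $\pi_j=p$, in which*
$$\mathbb E\,\mathcal L(\widehat U)\ge c\big(\min(1,\mathcal R)+(1-p)^n\big).$$

**Remark 4.** For bounded $K$, the leading term of Theorem 1 is thus optimal in $n,d,r,p,\sigma$ and $\lambda$. For $p\le1/2$, a term exponential in $np$ is also unavoidable. Moreover $n_0\asymp1/p+d(\rho+\rho^2)$, so the sample size condition is within a factor $O(\Gamma\log d)$ of what small error requires. We have not optimized the degree of $\Gamma$, which is large.

Theorems 2 and 3 are proved in Appendices A and B, and Theorems 1 and 4 in Appendix C.

## 4 Alternating minimization

For every sample, we send each index of $\Omega$ to a set $A$ or a set $B$ by an independent fair coin. Given the current $U$, we fit the sample's $r$ scores by least squares on each half separately. We then move $U$ along the residual of the first fit, multiplied by the scores of the second.

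The iterates stay in a convex set of incoherent matrices near the initial subspace. The constraint $U_0^\top U=I$ picks one basis for each subspace, so no normalization is needed between steps.

> **Algorithm 1: split alternating minimization over sample subsets**
>
> **Input:** $\widehat\Sigma$ and $2N$ samples.
>
> 1. Let $(U_0,\Lambda)$ be the top $r$ eigenvectors and eigenvalues of $\widehat\Sigma$. Put $\|D\|_\Lambda^2=\mathrm{tr}(D\Lambda D^\top)$ and
> $$\mathcal C=\{U:\ U_0^\top U=I,\ \ \|U-U_0\|\le\delta,\ \ \max_j\|U^\top e_j\|^2\le2\nu\}.$$
> If $\mathcal C$ is empty or $\Lambda\not\succ0$, return $U_0$. Otherwise choose any $U\in\mathcal C$.
> 2. For $t=1,\dots,2N$, take the next sample and form $H_A=U^\top P_AU$ and $H_B=U^\top P_BU$.
>    - Select the sample if $H_A\succeq\frac p4I$ and $H_B\succeq\frac p4I$. Otherwise set $G=0$.
>    - If it is selected, set $\hat z_A=H_A^{-1}U^\top y_A$, $\ \hat z_B=H_B^{-1}U^\top y_B$ and $G=P_A(U\hat z_A-y)\,\hat z_B^\top$.
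>    - Replace $U$ by the $\|\cdot\|_\Lambda$-projection of $U-\eta_tG\Lambda^{-1}$ onto $\mathcal C$, where
> $$1/\eta_t=256\beta Kr(1+\rho)+p\,(t-N)_+/32 .$$
> 3. Return an orthonormal basis $\widehat U$ of the range of $U$.

### 4.1 Subset selection

When $pd$ is bounded, a constant fraction of the samples have singular or nearly singular Gram matrices. Making all of them well conditioned would require $pd\gtrsim\log n$. The test in step 2 discards the bad ones instead.

Two properties make this harmless. The test does not look at the noise, so it creates no bias at the truth. In addition, a sample passes with probability at least $3/4$, even given its signal and given that it reveals any particular coordinate. No coordinate or signal direction is therefore starved of data.

### 4.2 Initialization

For a kernel $\Theta\succeq0$, define
$$R_A=p\,P_A(\Theta_A+pI)^{-1}P_A,\qquad w_A(y)=\Theta R_Ay/p,\qquad \omega_A=p+|A|/d .$$
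The vector $w_A(y)$ is the kernel ridge prediction of all $d$ coordinates from those in $A$. Its residual on $A$ is $R_Ay$, and $0\preceq R_A\preceq P_A$. We enlarge $\Theta$ in a direction that correlates with the residuals, chosen from
$$\mathcal E=\{\Delta\succeq0:\ \Delta_{jj}\le1/d\text{ for all }j\}.$$
Below, $\mathrm{Mean}_{v,\xi}$ is the robust matrix mean of Lemma D.2. The parameters are
$$\gamma=\frac{\delta^2}{2^{13}\kappa^2r},\qquad k=\Big\lceil\frac{4K\mu r}{\gamma}\Big\rceil,\qquad \xi=\frac{\gamma^2pS}{16K\mu r},\qquad \xi'=\frac{\delta\lambda}8,$$
$$v=16\beta K^3(\mu rpS)^2n_0,\qquad v'=4\beta K^2k^4(\mu rS)^2n_0 .$$

> **Algorithm 2: greedy kernel initialization**
>
> 1. Divide the samples into $k+1$ equal batches, and set $\Theta=0$.
> 2. For each of the first $k$ batches, let $\widehat M$ be $\mathrm{Mean}_{v,\xi}$ of the matrices $Z=R_A\,\mathrm{off}(y_Ay_A^\top)R_A/\omega_A$. Add to $\Theta$ a maximizer of $\langle\widehat M,\Delta\rangle$ over $\Delta\in\mathcal E$.
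> 3. On the last batch, return $\mathrm{Mean}_{v',\xi'}$ of $Z'=\frac12\big(w_A(y)w_B(y)^\top+w_B(y)w_A(y)^\top\big)$.

## 5 Proof sketch for the one-dimensional case

Let $r=1$ and $x=u^\circ z$. Let $u$ be the current iterate, and put $h=(u-u^\circ)z$.

**Score update.** On a selected sample, $\hat z_B$ equals $z$, plus an error of order $\|h\|$, plus centered noise of variance $O(\sigma^2/p)$. This noise does not shrink as samples accumulate.

**Subspace update.** The residual on $A$ is $Q_A(h-\varepsilon)$, where $Q_A$ projects onto the vectors supported on $A$ and orthogonal to $u_A$. Its noise is independent of the noise in $\hat z_B$. Hence the mean of $\langle u-u^\circ,G\rangle$ is $\|Q_Ah\|^2$, up to higher-order terms. Fitting one score absorbs only a small part of the error once $pd$ is a large constant. So this mean is of order at least $p\|h\|^2$, whatever $\pi$ is.

**Putting them together.** Each sample contracts the error on average and adds variance proportional to $\sigma^2(1+\rho)$. Decreasing step sizes then give the rate $\mathcal R$.

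**Initialization.** If the ridge loss $x^\top R_Ax$ is large, the residual correlates with $x$, and hence with $u^\circ$. Some direction in $\mathcal E$ then lowers the loss. The loss is linear in $xx^\top$, so off-diagonal products of noisy entries suffice to find such a direction.

## 6 Conclusion

We have shown that unknown, signal-dependent missingness with a bounded ratio of probabilities does not change the minimax rate of PCA. The rate is attained in polynomial time from a bounded number of entries per sample.

Several questions remain. We do not know whether the dependence on $K$ can be removed, leaving only the lower bound $\pi_j\ge p$. Our initialization needs order $\mu r^4$ entries per sample, while the refinement needs only order $\mu r\log r$. Missingness that depends on the noise itself is outside our model.

# Appendix

We write $\mathbb E_\varepsilon$ for expectation given $(x,\pi,A,B)$. We write $\mathbb E'$ and $\mathbb P'$ for expectation and probability given $(x,\pi)$. Four facts are used throughout.

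- Under $\mathbb P'$, each of $A$ and $B$ contains the indices $j$ independently, with probabilities $q_j=\pi_j/2\in[p/2,Kp/2]$.
- We have $\mathbb P'(j\in A\mid B)\le q_j/(1-q_j)\le Kp$.
- Since $x=P^*x$, we have $x_j^2\le\nu\|x\|^2$.
- For fixed matrices $F_1,F_2$, applying Cauchy–Schwarz to each pair of rows gives
$$\mathbb E\big[\|F_1x\|^2\|F_2x\|^2\big]\le\beta\,\mathbb E\|F_1x\|^2\;\mathbb E\|F_2x\|^2. \tag{1}$$

## A Analysis of Algorithm 1

### A.1 Preliminaries

By Weyl's inequality, $\frac\lambda2I\preceq\Lambda\preceq2\kappa\lambda I$. Since $(I-P^*)U_0\Lambda=(I-P^*)(\widehat\Sigma-\Sigma)U_0$, the sine $s=\|(I-P^*)U_0\|$ of the largest principal angle is at most $\delta/2$.

Put $U^\circ=U^*(U_0^\top U^*)^{-1}$. Then $U_0^\top U^\circ=I$ and $\|U^\circ-U_0\|\le s/\sqrt{1-s^2}\le\delta$. The squared row norms of $U^\circ$ are at most $\nu/(1-s^2)\le2\nu$. Hence $U^\circ\in\mathcal C$.

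Let $z=U_0^\top x$, so that $x=U^\circ z$. From $\|\mathbb E[zz^\top]-\Lambda\|\le\delta\lambda/4$ we get
$$\tfrac12\Lambda\preceq\mathbb E[zz^\top]\preceq2\Lambda. \tag{2}$$

Fix $U\in\mathcal C$ with rows $u_j^\top$, and put $D=U-U^\circ$ and $h=Dz$. Then $U^\top U\succeq I$, $\|D\|\le2\delta$ and $U_0^\top h=0$. Therefore
$$\min_a\|h-Ua\|^2\ge\|h\|^2-\|(U-U_0)^\top h\|^2\ge(1-\delta^2)\|h\|^2. \tag{3}$$

Let $\mathcal S$ be the event that the sample is selected. On $\mathcal S$, define
$$Q_A=P_A-P_AUH_A^{-1}U^\top P_A,\qquad b=H_B^{-1}U^\top h_B .$$
The matrix $Q_A$ is an orthogonal projector with $Q_A\preceq P_A$ and $Q_AU=0$. Since $x=Uz-h$, on $\mathcal S$ we have
$$G=Q_A(h-\varepsilon_A)\,\big(z-b+H_B^{-1}U^\top\varepsilon_B\big)^\top,\qquad \|b\|^2\le\tfrac4p\|h_B\|^2. \tag{4}$$
The two factors of $G$ are independent under $\mathbb E_\varepsilon$, because $A$ and $B$ are disjoint.

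### A.2 Analysis of subset selection

**Lemma A.1.** *For every $j$, $\mathbb P'(\mathcal S\mid j\in A)\ge3/4$.*

*Proof.* The matrix $H_B$ dominates $\sum_{l\ne j}\mathbf 1\{l\in B\}u_lu_l^\top$, whose law is unaffected by the conditioning. The summands are independent and have norm at most $2\nu$. The mean of the sum dominates $\frac p2(1-2\nu)I\succeq\frac{3p}8I$.

By Lemma D.1 with $\tau=2/3$, the matrix $H_B$ fails the test with probability at most $re^{-p/(96\nu)}\le1/8$. The same argument applies to $H_A$. ∎

### A.3 Analysis of the update on $U$

**Lemma A.2 (drift).** $\mathbb E\langle D,G\rangle\ge\frac p{16}\|D\|_\Lambda^2$.

*Proof.* By (4), on $\mathcal S$,
$$\mathbb E_\varepsilon\langle D,G\rangle=\langle Q_Ah,\,h-Db\rangle\ge\tfrac12\|Q_Ah\|^2-\tfrac12\|P_ADb\|^2. \tag{5}$$

For the first term, let $g=h-Ua$, where $a$ minimizes $\sum_jq_j(h_j-u_j^\top a)^2$. Then $\sum_jq_jg_ju_j=0$. Under $\mathbb P'$, the vector $U^\top g_A$ is thus a sum of independent vectors with total mean zero, and
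$$\mathbb E'\|U^\top g_A\|^2\le2\nu\sum_jq_jg_j^2 .$$
On $\mathcal S$ we have $\|Q_Ah\|^2=\|Q_Ag\|^2\ge\|g_A\|^2-\frac4p\|U^\top g_A\|^2$. Lemma A.1 gives $\mathbb E'[\mathbf 1_{\mathcal S}\|g_A\|^2]\ge\frac34\sum_jq_jg_j^2$. Using $8\nu/p\le1/12$ and (3),
$$\mathbb E'\big[\mathbf 1_{\mathcal S}\|Q_Ah\|^2\big]\ge\Big(\frac34-\frac{8\nu}p\Big)\sum_jq_jg_j^2\ge\frac p3(1-\delta^2)\|h\|^2\ge\frac{5p}{16}\|h\|^2 .$$

For the second term, bound $\mathbf 1_{\mathcal S}$ by the indicator that $H_B$ passes the test. Average first over $A$ given $B$, and then over $B$:
$$\mathbb E'\big[\mathbf 1_{\mathcal S}\|P_ADb\|^2\big]\le Kp\cdot4\delta^2\cdot\frac4p\cdot\frac{Kp}2\|h\|^2\le\frac p{32}\|h\|^2 .$$

So (5) gives $\mathbb E'\langle D,G\rangle\ge\frac p8\|h\|^2$. Finally, $\mathbb E\|h\|^2\ge\frac12\|D\|_\Lambda^2$ by (2). ∎

**Lemma A.3 (variance).** $\mathbb E\|G\Lambda^{-1/2}\|_F^2\le8Kpr(1+\rho)\big(2\beta\|D\|_\Lambda^2+d\sigma^2\big)$.

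*Proof.* On $\mathcal S$, the covariance of $H_B^{-1}U^\top\varepsilon_B$ is at most $\sigma^2H_B^{-1}$, and $\sigma^2\mathrm{tr}(\Lambda^{-1}H_B^{-1})\le8r\rho$. Hence (4) gives
$$\mathbb E_\varepsilon\|G\Lambda^{-1/2}\|_F^2\le\big(\|h_A\|^2+\sigma^2|A|\big)\Big(2\|\Lambda^{-1/2}z\|^2+\frac{16}{p\lambda}\|h_B\|^2+8r\rho\Big).$$
This also holds off $\mathcal S$, where $G=0$. Averaging over $A$ given $B$, and then over $B$, bounds the right side by $Kp(\|h\|^2+d\sigma^2)W$, where
$$W=2\|\Lambda^{-1/2}z\|^2+\frac{8K}\lambda\|h\|^2+8r\rho .$$
We have $\mathbb E\|\Lambda^{-1/2}z\|^2\le2r$ and $\mathbb E\|h\|^2\le4\delta^2S=r\lambda/(64K^2)$. So $\mathbb EW\le8r(1+\rho)$. By (1) and (2), $\mathbb E[\|h\|^2W]\le2\beta\|D\|_\Lambda^2\,\mathbb EW$. ∎

### A.4 Proof of Theorem 2

Let $\mathsf e_t=\mathbb E\|U_t-U^\circ\|_\Lambda^2$ be the error after $t\ge1$ steps. The error $\mathsf e_0$ of the starting point satisfies $\mathsf e_0\le8\delta^2r\kappa\lambda\le r\lambda/2$. Put
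$$\alpha=\frac p{16},\qquad \eta=\frac1{256\beta Kr(1+\rho)},\qquad V=8Kpdr\sigma^2(1+\rho).$$
Projection onto $\mathcal C$ does not increase the distance to $U^\circ$, and each sample is independent of the current iterate. Since $\eta_t\le\eta$, Lemmas A.2 and A.3 give
$$\mathsf e_t\le\Big(1-\frac{\eta_tp}8+16\eta_t^2\beta Kpr(1+\rho)\Big)\mathsf e_{t-1}+\eta_t^2V\le(1-\alpha\eta_t)\,\mathsf e_{t-1}+\eta_t^2V .$$
The first $N$ steps use $\eta_t=\eta$, so $\mathsf e_N\le e^{-\alpha\eta N}\mathsf e_0+\eta V/\alpha$.

Put $t_0=2/(\alpha\eta)$. For $i\ge1$ we have $\eta_{N+i}=2/(\alpha(t_0+i))$, and hence
$$(t_0+i)^2\,\mathsf e_{N+i}\le(t_0+i-1)^2\,\mathsf e_{N+i-1}+4V/\alpha^2 .$$
Summing over $i\le N$, and using $t_0^2\eta/\alpha=2t_0/\alpha^2$, we obtain
$$\mathsf e_{2N}\le e^{-\alpha\eta N}\mathsf e_0+\frac{(2t_0+4N)V}{\alpha^2(t_0+N)^2}\le e^{-\alpha\eta N}\mathsf e_0+\frac{4V}{\alpha^2N}.$$
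The final iterate has $U^\top U\succeq I$. Therefore $\mathcal L(\widehat U)\le\|(I-P^*)U\|_F^2\le\|D\|_F^2\le\frac2\lambda\|D\|_\Lambda^2$. Substituting $\alpha$, $\eta$ and $V$ proves the theorem. ∎

## B Analysis of Algorithm 2

We have $1/\gamma=2^{21}K^2\kappa^3r$. For large $C$, the hypothesis of Theorem 3 therefore gives
$$m\ge8K^2\mu r^2/\gamma^2\ge k. \tag{6}$$
Define the noiseless ridge loss and the residual matrix
$$f(\Theta)=\mathbb E[x^\top R_Ax],\qquad M(\Theta)=\mathbb E\big[R_Axx^\top R_A/\omega_A\big].$$

### B.1 Analysis of the update on $\Theta$

**Lemma B.1.** *For $\Theta\succeq0$ and $\Delta\in\mathcal E$:*

1. $f(\Theta)-f(\Theta+\Delta)\ge\langle M(\Theta),\Delta\rangle\ge0$;
2. $\langle M(\Theta),P^*\rangle\ge f(\Theta)^2/(2KpS)$;
3. $0\preceq M(\Theta)-\mathbb EZ\preceq K\nu S\,I$.

*Proof.* (1) Work on $\mathbb R^A$. Write $T=\Theta_A+pI$ and $\Delta_A=FF^\top$, so that $R_A=pT^{-1}$. The Woodbury identity gives
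$$pT^{-1}-p(T+FF^\top)^{-1}=pT^{-1}F(I+F^\top T^{-1}F)^{-1}F^\top T^{-1}\succeq\frac{R_A\Delta R_A}{p+\|\Delta_A\|}.$$
Now use $\|\Delta_A\|\le\mathrm{tr}\,\Delta_A\le|A|/d$, and take the expected quadratic form at $x$.

(2) We have $x^\top R_Ax\le\|x\|\,\|P^*R_Ax\|$. By Cauchy–Schwarz,
$$f(\Theta)^2\le\mathbb E\big[\|x\|^2\omega_A\big]\,\langle M(\Theta),P^*\rangle .$$
Since $\mathbb E'\omega_A\le2Kp$, the claim follows.

(3) We have $\mathbb E_\varepsilon\,\mathrm{off}(y_Ay_A^\top)=\mathrm{off}(x_Ax_A^\top)$. The difference therefore equals $\mathbb E[R_A\,\mathrm{diag}(x_j^2)\,R_A/\omega_A]$. This matrix is positive semidefinite, and it is at most $\frac\nu p\mathbb E[\|x\|^2P_A]\preceq K\nu S\,I$. ∎

**Lemma B.2.** *If $\|\widehat M-\mathbb EZ\|\le\xi$ in all $k$ rounds, then the final kernel satisfies $f(\Theta)\le\gamma pS$.*

*Proof.* Every matrix in $\mathcal E$ has trace at most $1$, and $P^*/(\mu r)\in\mathcal E$. By Lemma B.1, the chosen $\Delta$ satisfies
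$$f(\Theta)-f(\Theta+\Delta)\ge\langle\mathbb EZ,\Delta\rangle\ge\frac{\langle\mathbb EZ,P^*\rangle}{\mu r}-2\xi\ge\frac1{\mu r}\Big(\frac{f(\Theta)^2}{2KpS}-K\nu rS\Big)-2\xi .$$
Put $\phi=f/(pS)$. By (6) and the choice of $\xi$, one round lowers $\phi$ by at least
$$\frac{\phi^2}{2K\mu r}-\frac{\gamma^2}{4K\mu r}.$$
Also, $\phi$ never increases. Suppose its final value exceeded $\gamma$. Then every round would lower $\phi$ by at least $\phi^2/(4K\mu r)$, and so raise $1/\phi$ by at least $1/(4K\mu r)$. After $k$ rounds we would have $1/\phi\ge1/\gamma$, a contradiction. ∎

### B.2 Prediction of unobserved entries

The next lemma is a leave-one-out argument. It uses only the lower bound on $\pi$.

**Lemma B.3.** *If $\Theta_{jj}\le p$ for all $j$, then $\mathbb E\|w_A(x)-x\|^2\le8f(\Theta)/p$.*

*Proof.* Fix $j$, and let $A_0=A\setminus\{j\}$ and $A_1=A\cup\{j\}$. Block inversion of $\Theta_{A_1}+pI$ gives
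$$x_j-w_{A_1}(x)_j=(R_{A_1}x)_j=\frac p{p+s_j}\big(x_j-w_{A_0}(x)_j\big),$$
where $p+s_j$ is the Schur complement at $j$ and $0\le s_j\le\Theta_{jj}\le p$. So $|x_j-w_A(x)_j|\le2|(R_{A_1}x)_j|$, whether or not $j\in A$.

Under $\mathbb P'$, the set $A_1$ is independent of the event $j\in A$. Hence $\mathbb E'(R_Ax)_j^2=q_j\,\mathbb E'(R_{A_1}x)_j^2$. Summing over $j$ gives
$$\mathbb E'\|w_A(x)-x\|^2\le\frac8p\,\mathbb E'\|R_Ax\|^2 .$$
The claim follows from $R_A^2\preceq R_A$. ∎

### B.3 Second moments

**Lemma B.4.** *If $\Theta$ is a sum of at most $k$ matrices from $\mathcal E$, then $\|\mathbb EZ^2\|\le v$ and $\|\mathbb EZ'^2\|\le v'$.*

*Proof.* Put $\theta=|\Omega|/m$. Then $\|x_A\|^2\le\nu|A|\,\|x\|^2\le\theta p\mu r\|x\|^2$. Under $\mathbb P'$, the size $|\Omega|$ is a sum of independent indicators with mean at most $Km$, and $m\ge1$. Therefore
$$\mathbb E'\theta^2\le4K^2,\qquad \mathbb E'\big[(1+\theta)^2\mid j\in A\big]\le16K^2 .$$
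Write $X_1=\mu r\|x\|^2+d\sigma^2$ and $X_2=\mu r\|x\|^2+\sigma^2/p$. By (1),
$$\mathbb E[X_1X_2]\le\beta(\mu rS)^2(1+m\rho)(1+\rho)=\beta(\mu rS)^2pn_0,\qquad \mathbb EX_2^2\le\beta(\mu rS)^2n_0 .$$

*The matrix $Z$.* Fix a unit vector $a$, and let $g=R_Aa$, so that $\|g\|\le\|a_A\|$. For $j\in A$, the $j$th entry of $\mathrm{off}(y_Ay_A^\top)g$ is $y_j\sum_{l\in A\setminus\{j\}}y_lg_l$. Its two factors are independent under $\mathbb E_\varepsilon$. Hence
$$\mathbb E_\varepsilon\|Za\|^2\le p^{-2}\big(\|x_A\|^2+\sigma^2|A|\big)\big(\|x_A\|^2+\sigma^2\big)\|a_A\|^2\le(1+\theta)^2X_1X_2\|a_A\|^2 .$$
Since $\mathbb E'[(1+\theta)^2\|a_A\|^2]\le16K^3p$, we get $\mathbb E\|Za\|^2\le v$.

*The matrix $Z'$.* We have $\|\Theta\|\le k$, $R_A\Theta R_A\preceq pP_A$ and $\mathrm{tr}(R_A\Theta R_A)\le k|A|/d$. Therefore
$$\mathbb E_\varepsilon\|w_A(y)\|^2\le\frac k{p^2}\Big(p\|x_A\|^2+\frac{\sigma^2k|A|}d\Big)\le k^2\theta X_2 .$$
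The same holds for $B$, and the two predictions are independent under $\mathbb E_\varepsilon$. So $\mathbb E\|Z'\|^2\le k^4\,\mathbb E[\theta^2X_2^2]\le v'$. ∎

### B.4 Proof of Theorem 3

The quantities $k$, $v/(\xi^2n_0)$ and $v'/(\xi'^2n_0)$ are bounded by fixed polynomials in $\beta,K,\kappa,\mu,r$. We may assume $n\ge k+1$, since otherwise the stated failure probability exceeds $1$.

Each batch is independent of the kernel used on it. Apply Lemmas B.4 and D.2 to each batch, conditionally on that kernel. All $k+1$ robust means then meet their tolerances, except with probability
$$2d(k+1)e^{-n/(\Gamma_1n_0)}\le4d^2e^{-n/(\Gamma_1n_0)}.$$
Here we used $k\le m\le d$.

Suppose they do. The final kernel has $\Theta_{jj}\le k/d\le p$ by (6). Lemmas B.2 and B.3 give $\mathbb E\|w_A(x)-x\|^2\le8\gamma S$, and the same holds for $B$.

The predictions are linear in disjoint sets of entries, so $\mathbb E_\varepsilon[w_A(y)w_B(y)^\top]=w_A(x)w_B(x)^\top$. For a unit vector $a$, Cauchy–Schwarz and $\mathbb E\langle a,x\rangle^2\le\kappa\lambda$ now give
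$$|a^\top(\mathbb EZ'-\Sigma)a|\le2\sqrt{8\gamma S\kappa\lambda}+8\gamma S=\frac{\delta\lambda}{16}+\frac{\delta^2\lambda}{1024\kappa}\le\frac{\delta\lambda}8 .$$
Adding the tolerance $\xi'=\delta\lambda/8$ completes the proof. ∎

## C The minimax rate

### C.1 Proof of Theorem 1

Apply Theorem 2 conditionally on the first half of the samples. If the initialization fails, bound the loss by $r$. After enlarging the exponent in $\Gamma_1$, and using $(1+\rho)/p\le n_0$, we get
$$\mathbb E\,\mathcal L(\widehat U)\le CK\mathcal R+(2d)^4e^{-u},\qquad u=\frac n{\Gamma_1n_0}.$$
Take $\Gamma\ge8\Gamma_1^2$. Then $u\ge8\Gamma_1\log(2d)$, so the last term is at most $e^{-u/2}$. Since $1/p\le d$, we also have $n_0\le1/p+2d(\rho+\rho^2)$. There are two cases.

- If $d(\rho+\rho^2)\le1/p$, then $n_0\le3/p$, and $e^{-u/2}\le e^{-np/\Gamma}$.
- Otherwise $n_0\le3d(\rho+\rho^2)$. Since $u\ge4\Gamma_1$, we get $e^{-u/2}\le4/u^2\le n_0/n\le3\mathcal R$. ∎

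### C.2 Proof of Theorem 4

**Construction.** Let $d_1=\lceil d/2\rceil$ and $d_2=d-d_1$. By the Schur–Horn theorem, there is $U_1\in\mathbb R^{d_1\times r}$ with orthonormal columns and all squared row norms equal to $r/d_1$. For $0<\tau\le1$ and $s\in\{\pm1\}^{d_2\times r}$, put
$$W_s=\frac{\tau s}{\sqrt{dr}},\qquad L_s=\begin{pmatrix}U_1\\W_s\end{pmatrix},\qquad x=\sqrt\lambda\,L_s\zeta,$$
with $\zeta\sim\mathcal N(0,I_r)$ and $\varepsilon\sim\mathcal N(0,\sigma^2I_d)$. Then $I\preceq L_s^\top L_s\preceq2I$, and the projector onto the range satisfies $P_s\preceq L_sL_s^\top$. So Assumption 1 holds with $\mu=\kappa=2$ and $\beta=3$.

**Separation.** The matrix $F=(-W_{s'}U_1^\top,\ I)$ satisfies $FL_{s'}=0$, $FL_s=W_s-W_{s'}$ and $\|F\|^2\le2$. Hence
$$\|W_s-W_{s'}\|_F\le2\|(I-P_{s'})P_s\|_F .$$
The square root of the loss is a metric on $r$-dimensional subspaces. Replace the estimator by the nearest hypothesis, and apply Lemma D.3. This gives
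$$\max_s\mathbb E_s\mathcal L\ge c\,\tau^2(1-\mathrm{TV}), \tag{7}$$
where $\mathrm{TV}$ bounds the total variation distance between the data distributions of any two hypotheses that differ in one sign.

**The exponential term.** Two such hypotheses differ only in one coordinate of $x$. That coordinate is never observed with probability $(1-p)^n$. Taking $\tau=1$ in (7) gives the bound $c(1-p)^n$.

**The main term.** Let $\sigma>0$. Neighbouring hypotheses satisfy $\|L_s-L_{s'}\|_F^2=\ell:=4\tau^2/(dr)$. We bound their Kullback–Leibler divergence per sample in two ways.

First, revealing $\zeta$ can only increase the divergence. So it is at most $p\lambda\ell/(2\sigma^2)=\ell/(2\rho)$.

Second, consider centered Gaussians with covariances $\Sigma_1,\Sigma_2\succeq\sigma^2I$. Their symmetrized divergence is
$$\tfrac12\mathrm{tr}\big(\Sigma_1^{-1}(\Sigma_2-\Sigma_1)\Sigma_2^{-1}(\Sigma_2-\Sigma_1)\big)\le\frac{\|\Sigma_1-\Sigma_2\|_F^2}{2\sigma^4}.$$
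The matrix $L_sL_s^\top-L_{s'}L_{s'}^\top$ has zero diagonal and squared Frobenius norm at most $8\ell$. Each pair of distinct coordinates is observed with probability $p^2$. So the divergence is at most $4\ell/\rho^2$.

Together, these bound the divergence for $n$ samples by $8n\ell/(\rho+\rho^2)=32\tau^2/\mathcal R$. Take $\tau^2=\min(1,\mathcal R)/64$. Pinsker's inequality gives $\mathrm{TV}\le1/2$, and (7) gives the bound $c\min(1,\mathcal R)$. The larger of the two lower bounds is at least half their sum. ∎

## D Technical lemmas

**Lemma D.1 (matrix Chernoff [Tro12]).** *Let $Y$ be a sum of independent positive semidefinite $r\times r$ matrices, each of norm at most $L$, with $\mathbb EY\succeq aI$. For $\tau\in[0,1]$,*
$$\mathbb P\big(\lambda_{\min}(Y)\le\tau a\big)\le r\exp\big(-(1-\tau)^2a/(2L)\big).$$

**Lemma D.2 (robust matrix mean [Min18, Theorem 3.1]).** *Let $Z_1,\dots,Z_N$ be i.i.d. symmetric $d\times d$ matrices with $\|\mathbb EZ_1^2\|\le v$. Let $\psi(t)=\mathrm{sign}(t)\log(1+|t|+t^2/2)$, applied to eigenvalues. For $\xi>0$, put*
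$$\mathrm{Mean}_{v,\xi}=\frac v{N\xi}\sum_{i=1}^N\psi\Big(\frac\xi vZ_i\Big).$$
*Then $\|\mathrm{Mean}_{v,\xi}-\mathbb EZ_1\|\le\xi$, except with probability $2d\exp(-N\xi^2/(2v))$.*

**Lemma D.3 (Assouad [Tsy09, Theorem 2.12]).** *Consider distributions indexed by $s\in\{\pm1\}^J$. Suppose that any two whose indices differ in one sign are within total variation distance $\mathrm{TV}$. Then every estimator of $s$ has worst-case expected Hamming error at least $\frac J2(1-\mathrm{TV})$.*
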